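# Which Growth Rates Can Multiscale Singular Values Have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiscale SVD reads the geometry of a data set from the rates at which local singular values grow with the radius $r$. We determine which lists of rates $r^{\alpha_1},\dots,r^{\alpha_m}$ can occur on a $k$-dimensional Lipschitz manifold. At almost every point that obeys such power laws, consecutive exponents differ by at most 1. Across a gap of exactly 1, the multiplicity cannot increase at non-integer exponents, and at integer exponents its increase is limited by Macaulay's bound for Hilbert functions. Across a gap smaller than 1 there is no restriction. Every list that begins with exactly $k$ ones and obeys these rules is realized, uniformly at all points, by a $C^1$ manifold. In particular, the familiar limit of $k(k+1)/2$ quadratically growing singular values needs no smoothness if no singular value grows at a rate between $r$ and $r^2$, and a single intermediate one removes the limit.

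## 1. Introduction

Local principal component analysis has long been used to estimate intrinsic dimensionality (Fukunaga and Olsen 1971), (Broomhead, Jones, and King 1987). The multiscale SVD of (Little, Jung, and Maggioni 2009) follows each singular value (S.V.) of the data in a ball as the radius $r$ varies. Those growing like $r$ are declared tangential. Those growing like $r^2$ are attributed to curvature, for which a $k$-manifold has at most $k(k+1)/2$ directions. The same paper reports that the curves obtained from handwritten digits do not fit its model. This suggests an inverse question: which growth rates can a manifold produce at all?

For smooth manifolds, Taylor expansion gives the answer. On a nondegenerate curve the $i$-th S.V. is of order $r^i$, with known constants (Solis 2000), (Álvarez-Vizoso et al. 2015). In higher dimension the linear and quadratic S.V.'s are studied in (Little, Maggioni, and Rosasco 2017) and (Álvarez-Vizoso, Kirby, and Peterson 2018). Higher exponents are integers, with multiplicities given by the osculating spaces; see (Trenčevski 2025) for binomial bounds. At a generic point of an analytic manifold these multiplicities come from a space of polynomials closed under differentiation (Izumi 2011), so they obey the inequalities of (Macaulay 1927). We regard that case as known.

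Without smoothness, fractional exponents appear and these arguments no longer apply. We give a necessary and sufficient condition for Lipschitz manifolds of any dimension and codimension. We know of no earlier classification, even for curves.

Several tools are borrowed. Lemma 3.3 adapts the proof of Oseledets' theorem in (Ruelle 1979). Our moving bases are models in the sense of (Hairer 2014), supplemented by a lower bound akin to the Hölder roughness of (Hairer and Pillai 2013). The construction in Section 3.3 is related to controlled paths (Gubinelli 2004) and to the extension theorem of (Lyons and Victoir 2007), and it uses a Takagi-type series. Iterated blow-ups are standard in geometric measure theory (Preiss 1987).

## 2. Multiscale Growth Exponents

Let $Q=[0,1]^k$, let $\varphi:Q\to\mathbb R^D$ be bi-Lipschitz, and let $\mathcal M=\varphi(Q)$. Let $\mu$ be a measure on $\mathcal M$ whose density with respect to $k$-dimensional volume is bounded above and below. Write $\mathrm{cov}(z,r)$ for the centered covariance of $\mu$ conditioned on the Euclidean ball $B_z(r)$. The multiscale S.V.'s $\sigma_1^{(z,r)}\ge\dots\ge\sigma_D^{(z,r)}$ are the square roots of its eigenvalues.

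**Definition.** Let $k\le m\le D$. A point $z\in\mathcal M$ has *exponents* $\alpha=(\alpha_1\le\dots\le\alpha_m)$ if, for some $K$,
$$K^{-1}r^{\alpha_i}\le\sigma_i^{(z,r)}\le Kr^{\alpha_i}\qquad(1\le i\le m,\ 0<r\le1).\tag{1}$$

Both $K$ and $\alpha$ may depend on $z$, and nothing is assumed about the remaining S.V.'s. Clearly $\alpha_1\ge1$. Isolated points can be exceptional: the curve $(t,t^5)$ has exponents $(1,5)$ at the origin. Our goal is therefore to **find all lists $\alpha$ that can occur outside a set of measure zero.**

It is convenient to work in $Q$. We give $\mathbb R^k$ the maximum norm and put $Q_x(r)=\{y\in Q:|y-x|\le r\}$. Let $\|f\|_{x,r}$ be the root mean square of $f$ on $Q_x(r)$, or on the full cube when $f$ is defined on $\mathbb R^k$. Let $C(x,r)$ be the covariance of $\varphi$ on $Q_x(r)$ under Lebesgue measure, and let $s_i(x,r)$ be the square roots of its eigenvalues. The symbols $\lesssim$ and $\asymp$ hide constants independent of points, scales and coefficients.

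A variance is a minimum over constants. Hence, as quadratic forms,
$$C(x,r)\lesssim C(y,r')\quad\text{if }Q_x(r)\subset Q_y(r')\text{ and }r'\le2r.\tag{2}$$
Likewise $C(x,r/L)\lesssim\mathrm{cov}(\varphi(x),r)\lesssim C(x,Lr)$ for a fixed $L$. We may thus replace $\sigma_i^{(\varphi(x),r)}$ by $s_i(x,r)$ in (1), changing only $K$, and we do so in all proofs.

### 2.1 Example: a curve with many quadratic singular values

A nondegenerate smooth curve has exponents $(1,2,3,\dots)$. We shall see that no Lipschitz curve has exponents $(1,2,2)$ on a set of positive length. Yet some $C^1$ curve has exponents
$$(1,\tfrac32,2,2,\dots,2)$$
at every point, with any prescribed number of 2's.

Here is the heuristic reason. With exponents $(1,2,2)$ the tangent line is a Lipschitz function of the point. It is then differentiable almost everywhere, so it turns in only one direction. After inserting $3/2$, the quadratic S.V.'s measure the turning of an approximating 2-plane. This plane need only be $\frac12$-Hölder, and it can turn in many directions at every scale.

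## 3. Analysis

For $j\ge1$, every positive integer has a unique expansion $a=\binom{a_j}{j}+\binom{a_{j-1}}{j-1}+\dots+\binom{a_l}{l}$ with $a_j>\dots>a_l\ge l\ge1$. Put
$$a^{\langle j\rangle}=\binom{a_j+1}{j+1}+\dots+\binom{a_l+1}{l+1},\qquad 0^{\langle j\rangle}=0.$$
The map $a\mapsto a^{\langle j\rangle}$ is strictly increasing. We use one classical result (Macaulay 1927), (Stanley 1978).

**Theorem 3.1.** *If $I\subset\mathbb R[y_1,\dots,y_k]$ is a homogeneous ideal and $p_j=\dim(\mathbb R[y]/I)_j$, then $p_{j+1}\le p_j^{\langle j\rangle}$ for $j\ge1$. Conversely, let $p_0=1$, $p_1=k$, $p_2,\dots$ satisfy these inequalities. Take in each degree $j$ the $p_j$ lexicographically smallest monomials, with $y_1$ the smallest variable. The resulting set is closed under taking divisors.*

Given a list $\alpha$, put $\alpha_0=0$ and let $h(\gamma)=\#\{0\le i\le m:\alpha_i=\gamma\}$. Call an exponent $\gamma>0$ *rigid* if no exponent lies in the open interval $(\gamma-1,\gamma)$. Define
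$$p_0=1,\qquad p_1=k,\qquad p_{j+1}=\min\{h(j+1),\,p_j^{\langle j\rangle}\},$$
and put $p_\gamma=0$ for non-integer $\gamma$.

**Definition.** The list $\alpha$ is *admissible* if $\alpha_1=1$, $h(1)=k$, and every rigid exponent $\gamma>1$ satisfies
$$h(\gamma)\le\begin{cases}h(\gamma-1)&\text{if }\gamma\notin\mathbb N,\\[2pt] h(j)+p_j^{\langle j\rangle}-p_j&\text{if }\gamma=j+1\in\mathbb N.\end{cases}\tag{3}$$
With $q(\gamma)=h(\gamma)-p_\gamma\ge0$, condition (3) is equivalent to $q(\gamma)\le q(\gamma-1)$.

**Theorem 3.2.**

*(i) For every $\mathcal M$ as above and almost every $z\in\mathcal M$, every list of exponents of $z$ is admissible.*

*(ii) For every admissible $\alpha$ there is a $C^1$ graph $\mathcal M\subset\mathbb R^m$ over $Q$ on which (1) holds at every point with a single constant $K$.*

Part (i) is local, so it applies to any manifold that is locally of our form. We point out four consequences.

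(a) Gaps larger than 1 are impossible, because the right side of (3) then vanishes. Thus $\alpha_i\le i-k+1$ for $i\ge k$.

(b) If no exponent lies in $(1,2)$, then $h(2)\le k^{\langle1\rangle}=k(k+1)/2$. If one does, $h(2)$ is arbitrary.

(c) Integer and non-integer exponents behave differently. A surface can have exponents $(1,1,2,2,2,3,3,3,3)$. In no dimension can the initial 1's be followed by $\frac32,\frac52,\frac52$.

(d) Smooth and rough behavior can mix at one exponent. For a surface with exponents beginning $1,1,\frac32$, followed by five 2's and then $n$ 3's, the exact bound is $n\le5+4-3=6$.

The steps of the proof are stated below and proved in the Appendix.

### 3.1 Case A: One point

Extend $\alpha$ by $\alpha_i=\alpha_m$ for $m<i\le D$, and call an index $i\ge0$ *low* if $\alpha_i<\alpha_m$. For functions $e_0^x=1,e_1^x,\dots,e_D^x$, consider two conditions.

- **(M1)** $\|e_i^x\|_{x,r}\lesssim r^{\alpha_i}$ for all $i$.
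- **(M2)** $\|\sum_ic_ir^{-\alpha_i}e_i^x\|_{x,r}\gtrsim|c|$ for all $c$ in some $(m+1)$-dimensional subspace $Z(x,r)\subset\mathbb R^{D+1}$ containing the low coordinate axes.

**Lemma 3.3.** *Suppose $x$ has exponents $\alpha$ with constant $K$, that $\alpha_m\le K$, and that distinct exponents differ by at least $1/K$. Then there is an orthonormal basis $v_1^x,\dots,v_D^x$ of $\mathbb R^D$ such that the functions $e_i^x=\langle v_i^x,\varphi-\varphi(x)\rangle$ satisfy (M1) and (M2) for $r\le r_0$. The constants and $r_0>0$ depend only on $K,k,D$.*

### 3.2 Case B: Almost every point

A *model of type* $\alpha$ consists of a column $e^0=(1,e_1^0,\dots,e_D^0)^T$ of functions in $L^2_{\rm loc}(\mathbb R^k)$, and invertible matrices $G(x)$, $x\in\mathbb R^k$, with zeroth row $(1,0,\dots,0)$ and $G(0)=I$. Put $e^x=G(x)e^0$ and $\Gamma(y,x)=G(y)G(x)^{-1}$. We require (M1) and (M2) for all $x$ and all $r>0$, together with

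- **(M3)** $|\Gamma_{ij}(y,x)|\lesssim r^{\alpha_i-\alpha_j}$ whenever $|x-y|\le r$.

**Proposition 3.4.** *For almost every $x\in Q$, if $x$ has exponents $\alpha$, then a model of type $\alpha$ exists.*

**Proposition 3.5.** *If a model of type $\alpha$ exists and $\alpha_1=\dots=\alpha_k=1$, then $\alpha$ is admissible.*

The proof separates the combinations of rows of $G$ that are polynomial in $x$ from the rest. The polynomial ones obey Theorem 3.1. Modulo these, differentiation in one generic direction is injective at each rigid exponent.

### 3.3 Case C: Prescribed exponents

The construction starts in one variable. For an interval $I$ write $\|f\|_I=\sup_I|f|$. A *frame* with exponents $0=\alpha_0<1\le\alpha_1\le\dots\le\alpha_d$ is a family of bases $(e_i^x)_{i=0}^d$, $x\in[0,1]$, of one space $V\subset C[0,1]$. We require $e_0^x=1$, $e_i^x(x)=0$ for $i\ge1$, and:

- **(F1)** $e_i^y-e_i^x=\sum_{\alpha_j<\alpha_i}\Gamma_{ij}(y,x)e_j^x$, with $|\Gamma_{ij}(y,x)|\lesssim|x-y|^{\alpha_i-\alpha_j}$.
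- **(F2)** $\|\sum_ic_ie_i^x\|_I\gtrsim\sum_i|c_i||I|^{\alpha_i}$ whenever $x\in I\subset[0,1]$.

Evaluating (F1) at $x$ gives $|e_i^y(x)|\lesssim|x-y|^{\alpha_i}$, so the reverse of (F2) also holds.

**Lemma 3.6.** *Let $V$ carry a frame with largest exponent $\beta$, and let $\gamma>\beta$. Suppose the maps $x\mapsto F_l^x\in V$, $1\le l\le s$, satisfy:*

*(A) $\|F_l^y-F_l^x\|_{[x,y]}\lesssim(y-x)^\gamma$ for $x<y$;*

*(B) $\sup_{x,y\in I}\|\sum_lc_l(F_l^y-F_l^x)\|_I\gtrsim|c|\,|I|^\gamma$ for all intervals $I$ and all $c\in\mathbb R^s$.*

*Then adjoining the functions $e_{d+l}^x(y)=F_l^x(y)-F_l^y(y)$ gives a frame with $s$ new exponents equal to $\gamma$.*

**Proposition 3.7.** *Let $\alpha$ be admissible. There is a frame in which each $\gamma$ has multiplicity $q(\gamma)+\mathbf 1_{\{p_\gamma>0\}}$, and which contains $(y-x)^j/j!$, with exponent $j$, whenever $p_j>0$.*

Adding monomials in the other $k-1$ variables then gives Theorem 3.2(ii).

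## 4. Consequences for the algorithm

Data provide only a finite range of scales. Fix $k\le m\le D$. Call $\alpha$ *persistent* if there is a $K$ with the following property: for every $\delta>0$, some $K$-bi-Lipschitz image of $Q$ in $\mathbb R^D$, with its volume measure, satisfies (1) for $\delta\le r\le1$ on a set of volume at least $1/K$.

**Corollary 4.1.** *A list is persistent if and only if it is admissible. This remains true if the manifolds are required to be smooth.*

So smoothness, without quantitative bounds beyond the bi-Lipschitz constant, excludes no further pattern from a long but finite multiscale plot. Conversely, an inadmissible pattern seen over a sufficiently long range rules out a $k$-manifold of given distortion.

The classification also affects how slopes should be used. Exactly $k$ log-log slopes equal 1, but the largest jump in slope need not come at index $k$: the list $(1,1+\varepsilon,2+\varepsilon)$ is admissible for curves when $0<\varepsilon<1$. Nor does a choice between a linear and a quadratic fit cover the possibilities, even for $C^1$ manifolds.

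## 5. Conclusion and future directions

We have characterized the power laws that multiscale S.V.'s can obey on a Lipschitz manifold outside a null set. The results concern noiseless population covariances. The range of scales in Corollary 4.1 comes from compactness, and an effective bound would be needed to turn (3) into a statistical test. We have not treated logarithmic corrections to (1), or sets of non-integer dimension.

## 6. Appendix

*Proof of Lemma 3.3.* Let $N_n(v)=(v^TC(x,2^{-n})v)^{1/2}$, so that $N_{n+1}\lesssim N_n$ by (2). Let $u_1(n),\dots,u_D(n)$ be ordered orthonormal eigenvectors of $C(x,2^{-n})$. Then $N_n(u_j(n))\lesssim2^{-n\alpha_j}$ for all $j$, and the reverse bound holds for $j\le m$.

Put $O_{jl}=\langle u_j(n+1),u_l(n)\rangle$. If $\alpha_j<\alpha_l$, then $j<m$ and
$$2^{-n\alpha_j}|O_{jl}|\lesssim N_{n+1}(u_l(n))\lesssim2^{-n\alpha_l}.$$
For $\alpha_j\ge\alpha_l$ the resulting bound on $|O_{jl}|$ is trivial. Thus $\Lambda O\Lambda^{-1}$ is bounded, where $\Lambda=\mathrm{diag}(2^{-n\alpha_j})$. Its determinant is $\pm1$, so its inverse $\Lambda O^T\Lambda^{-1}$ is bounded too:
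$$|\langle u_j(n),u_l(n+1)\rangle|\lesssim2^{-n(\alpha_l-\alpha_j)}.\tag{4}$$

Fix $v=u_i(n_1)$. We claim that
$$|\langle v,u_j(n)\rangle|\lesssim2^{-n(\alpha_i-\alpha_j)}\qquad(n\le n_1).$$
This is trivial for $\alpha_j\ge\alpha_i$. We use downward induction on the value $\gamma=\alpha_j<\alpha_i$. Let $\Pi_n$ project onto the span of the $u_l(n)$ with $\alpha_l\le\gamma$. For $n<n_1$, (4) and the induction hypothesis give
$$|\Pi_nv|-|\Pi_{n+1}v|\le\sum_{\alpha_l>\gamma}|\Pi_nu_l(n+1)|\,|\langle v,u_l(n+1)\rangle|\lesssim2^{-n(\alpha_i-\gamma)}.$$
Since $\Pi_{n_1}v=0$, summing proves the claim. Hence $N_n(u_i(n_1))\lesssim2^{-n\alpha_i}$ for $n\le n_1$.

Let $(v_i^x)$ be a subsequential limit of these bases as $n_1\to\infty$. The standard deviation of $e_i^x$ on $Q_x(r)$ is then $\lesssim r^{\alpha_i}$. Its means over $Q_x(r)$ and $Q_x(r/2)$ therefore differ by $\lesssim r^{\alpha_i}$, and they tend to $e_i^x(x)=0$ as $r\to0$. Summing over dyadic scales gives (M1).

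Put $A=\alpha_1+\dots+\alpha_m$. In the basis $(v_i^x)$, the principal $m\times m$ minors of $C(x,r)$ sum to at least $s_1^2\cdots s_m^2\gtrsim r^{2A}$. By Hadamard's inequality, a minor omitting a low index $i\ge1$ is $\lesssim r^{2A+2/K}$. So for small $r$ some minor, with index set $S$ containing all such indices, is $\gtrsim r^{2A}$. The Gram matrix of $1$ and $(r^{-\alpha_i}e_i^x)_{i\in S}$ then has bounded entries and determinant $\gtrsim1$. This gives (M2). □

*Proof of Proposition 3.4.* Fix integers $m$ and $K$. Let $E$ be the set of $x\in Q$ that satisfy the hypotheses of Lemma 3.3 with some list $\alpha(x)$ of length $m$. The list is unique and ranges over a compact set, and $s_i(x,r)$ is continuous in $x$. So $E$ is closed and $\alpha$ is continuous on $E$. The set of low indices is locally constant on $E$. There are countably many sets $E$, so it suffices to treat a density point $x_0$ of $E$ interior to $Q$.

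For $x,y\in E$, changing basis in the space of affine functions on $\mathbb R^D$ gives $e^y=\Gamma(y,x)e^x$. These matrices satisfy $\Gamma(y,x)\Gamma(x,x')=\Gamma(y,x')$, and $|\Gamma_{ij}|\le1$ for $j\ge1$. We claim that
$$|\Gamma_{ij}(y,x)|\lesssim r^{\alpha_i(y)-\alpha_j(x)}\qquad(|x-y|\le r\le r_0/2).\tag{5}$$
By (2), $r^{\alpha_m(x)}\lesssim s_m(y,2r)\lesssim r^{\alpha_i(y)}$. This proves (5) when $j$ is not low at $x$. It also gives
$$\Big\|\sum_{j\text{ low}}\Gamma_{ij}e_j^x\Big\|_{x,r}\lesssim\|e_i^y\|_{y,2r}+r^{\alpha_m(x)}\lesssim r^{\alpha_i(y)},$$
and (M2) then proves (5) for low $j$.

Let $r_n\to0$. Since $x_0$ is a density point, for each $w\in\mathbb R^k$ we can choose $x_n(w)\in E$ with $(x_n(w)-x_0)/r_n\to w$, taking $x_n(0)=x_0$. With $\Lambda_n(x)=\mathrm{diag}(r_n^{\alpha_i(x)})$, put
$$f_n=\Lambda_n(x_0)^{-1}e^{x_0}(x_0+r_n\,\cdot),\qquad G_n(w)=\Lambda_n(x_n(w))^{-1}\,\Gamma(x_n(w),x_0)\,\Lambda_n(x_0).$$
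If $|w|\le R$, then by (5) the matrices $G_n(w)^{\pm1}$ are bounded by a constant $C_R$ for large $n$. Moreover $G_n(w)f_n$ is the rescaled basis at $x_n(w)$.

The sequence $f_n$ is bounded in $L^2_{\rm loc}$ by (M1). It is also precompact. To see this, divide $[-R,R]^k$ into cubes of small radius $\varepsilon$. On the cube centered at $w$, the zeroth entry of $G_n(w)f_n$ is 1, and for large $n$ the other entries have root mean square $\lesssim\varepsilon$. Applying $G_n(w)^{-1}$ shows that $f_n$ is eventually within $O_R(\varepsilon)$, in $L^2$, of the finite-dimensional space of step functions on this grid.

Take limits $e^0=\lim f_n$ and $G(w)=\lim G_n(w)$ along one free ultrafilter. The convergence of $f_n$ is strong, $\alpha(x_n(w))\to\alpha(x_0)$, and the subspaces $Z$ range over a compact Grassmannian. Hence (M1), (M2) and (5) pass to the limit at every fixed rescaled radius. This gives a model of type $\alpha(x_0)$. □

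*Proof of Proposition 3.5.* We call $\alpha_i$ the *level* of the index $i$, and split matrices into blocks by level.

*Step 1: normalization.* Letting $r\to\infty$ in (M3) shows that $\Gamma_{ij}=0$ for $\alpha_i<\alpha_j$. By (M3), the block diagonal part $\Delta(x)$ of $G(x)$ and its inverse are bounded uniformly in $x$. Replace $G(x)$ by $\Delta(x)^{-1}G(x)$. This preserves (M1)–(M3), and now all diagonal blocks of $G$ and $\Gamma$ are identities. Taking $r=|x-y|$ in (M3) shows that $G$ is continuous and has polynomial growth.

Suppose $\alpha_i$ is rigid and $\alpha_j=\alpha_i-1$. No level lies between them, so $G(y)=\Gamma(y,x)G(x)$ gives
$$G_{ij}(y)-G_{ij}(x)=\Gamma_{ij}(y,x).\tag{6}$$
These entries of $G$ are therefore Lipschitz. By Rademacher's theorem they are all differentiable at some point $x_*$. Repeat the limiting procedure of the previous proof, with $x_n(w)=x_*+r_nw$. We obtain a model, still with identity diagonal blocks, in which these entries are *linear* functions.

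Make a constant orthogonal change of coordinates in the top block, so that $Z(0,1)$ is spanned by the axes $0,\dots,m$. The rows $i\le m$ of $G$ vanish in the columns $j>m$, so we may delete all indices above $m$. Conditions (M1) and (M3) remain valid, and $e_0^0,\dots,e_m^0$ are linearly independent.

Let $T_\gamma$ be the space of row vectors supported on level $\gamma$, so that $\dim T_\gamma=h(\gamma)$. For $a\in T_\gamma$ put $H_a(x)=aG(x)$. If $\gamma$ is rigid, consider
$$H_a(y)-H_a(x)=a(\Gamma(y,x)-I)G(x).$$
By (6), the part of $a(\Gamma(y,x)-I)$ on level $\gamma-1$ is linear in $y-x$. Its other entries are $o(|y-x|)$. Hence for each $v\in\mathbb R^k$ there is a linear map $L_v:T_\gamma\to T_{\gamma-1}$ with
$$\partial_vH_a=H_{L_va}.\tag{7}$$

*Step 2: the polynomial part.* Let $P_\gamma=\{a\in T_\gamma:H_a\text{ is a polynomial}\}$ and $\tilde p_\gamma=\dim P_\gamma$. Note that $P_0=T_0$.

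Let $a\in P_\gamma$, where $\gamma>0$ need not be rigid. For fixed $x$, the map $y\mapsto a\Gamma(y,x)=H_a(y)G(x)^{-1}$ is polynomial. Its entries on levels $\ge\gamma$ are constant. An entry on level $\beta<\gamma$ is $O(|y-x|^{\gamma-\beta})$ both near $x$ and at infinity. It is therefore homogeneous of degree $\gamma-\beta$ in $y-x$, and vanishes unless this is an integer.

Differentiating at $y=x$ gives $\partial_vH_a(x)=b(x)G(x)$ with $b(x)\in T_{\gamma-1}$. Comparing entries on level $\gamma-1$ shows that $b(x)$ is that part of $\partial_vH_a(x)$. The case $x=0$ of the preceding paragraph shows that this part of $H_a$ is linear. So $b$ is constant, and
$$\partial_vH_a=H_b\quad\text{with }b\in P_{\gamma-1}.\tag{8}$$

Next, if $a\in T_\gamma$ with $\gamma>0$ and $H_a$ is constant, then $a=0$. Indeed, the function $f=ae^x$ is then independent of $x$. By (M1), $\|f\|_{x,r}\to0$ as $r\to0$ for every $x$. Thus $f=0$ almost everywhere, and $a=0$ by linear independence.

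Together with (8), this shows that every nonzero element of $P_\gamma$, $\gamma>0$, has a nonzero derivative in $P_{\gamma-1}$. Iterating, we must arrive at $P_0$. So $P_\gamma=0$ for non-integer $\gamma$. For integer $j$, the zeroth entry of $H_a$ is a homogeneous polynomial of degree $j$ that determines $a\in P_j$.

By (8), these polynomials span a graded space closed under differentiation. The constant coefficient operators annihilating it form a homogeneous ideal, and by duality the quotient has dimension $\tilde p_j$ in degree $j$. Theorem 3.1 gives
$$\tilde p_1\le k,\qquad\tilde p_{j+1}\le\tilde p_j^{\langle j\rangle}.\tag{9}$$

*Step 3: the remaining part.* Let $\gamma$ be rigid. Each $H_a$ is a tempered distribution, and it is a polynomial exactly when its Fourier transform is supported in $\{0\}$. Thus $P_\gamma$ is the intersection, over $\xi\ne0$, of the subspaces
$$U_\xi=\{a\in T_\gamma:\xi\notin\operatorname{supp}\widehat{H_a}\}.$$
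Since $T_\gamma$ is finite-dimensional, finitely many of them, $U_{\xi_1},\dots,U_{\xi_n}$, already intersect in $P_\gamma$. Choose $v$ with $v\cdot\xi_l\ne0$ for all $l$.

If $L_va\in P_{\gamma-1}$, then by (7) the distribution $(v\cdot\xi)\widehat{H_a}$ vanishes off the origin. So $\widehat{H_a}$ vanishes near each $\xi_l$, and $a\in P_\gamma$. The map $T_\gamma\to T_{\gamma-1}/P_{\gamma-1}$ induced by $L_v$ therefore has kernel inside $P_\gamma$, and
$$h(\gamma)-\tilde p_\gamma\le h(\gamma-1)-\tilde p_{\gamma-1}.\tag{10}$$

*Step 4: conclusion.* For $\gamma=1$, (10) gives $h(1)=\tilde p_1\le k$, so $h(1)=\tilde p_1=k$. For non-integer $\gamma$, (10) is (3). By (9) and induction, $\tilde p_j\le p_j$ for all $j$. The map $a\mapsto a^{\langle j\rangle}-a$ is nondecreasing, so for rigid $\gamma=j+1\ge2$,
$$h(j+1)-h(j)\le\tilde p_j^{\langle j\rangle}-\tilde p_j\le p_j^{\langle j\rangle}-p_j.\qquad\square$$

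*Proof of Lemma 3.6.* Put $f_l(y)=F_l^y(y)$, so that $e_{d+l}^x=F_l^x-f_l$. Applying the old (F2) to (A) gives (F1) for the new elements. In particular $x\mapsto F_l^x$ and $f_l$ are continuous, and $\|e_{d+l}^x\|_I\lesssim|I|^\gamma$ for $x\in I$.

For (F2), take $|c|=1$ and put $F^x=\sum c_lF_l^x$ and $f=\sum c_lf_l$. Let $g\in V$ and $\varepsilon=\|f-g\|_I$. We show that $\varepsilon\gtrsim|I|^\gamma$.

Given $x\in I$ and $0<\theta<1$, choose an interval $J\subset I$ containing $x$ with $|J|=\theta|I|$. For $y\in J$, (A) gives
$$|F^x(y)-g(y)|\le|F^x(y)-F^y(y)|+\varepsilon\lesssim(\theta|I|)^\gamma+\varepsilon.$$
By the old (F2) and its reverse, $\|\cdot\|_I\lesssim\theta^{-\beta}\|\cdot\|_J$ on $V$. Therefore
$$\|F^x-g\|_I\lesssim\theta^{\gamma-\beta}|I|^\gamma+\theta^{-\beta}\varepsilon\qquad(x\in I).$$
By (B) and the triangle inequality, the right side is $\gtrsim|I|^\gamma$. Choosing a small fixed $\theta$ gives $\varepsilon\gtrsim|I|^\gamma$.

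This proves linear independence and bounds the new coefficients in (F2). Subtracting the new terms and using the old (F2) bounds the others. □

*Proof of Proposition 3.7.* The required multiplicity is positive exactly when $h(\gamma)>0$. We start from the constants and add the exponents in increasing order, using Lemma 3.6 with two kinds of maps.

*Integration.* Given distinct indices $b_l$ of exponent $\gamma-1$, put
$$F_l^x=-\int_0^xe_{b_l}^t\,dt.$$
Condition (A) holds because $\|e_{b_l}^t\|_{[x,y]}\lesssim(y-x)^{\gamma-1}$ for $t\in[x,y]$. By (F1), the coefficient of $e_{b_l}^x$ in $\sum_{l'}c_{l'}(F_{l'}^y-F_{l'}^x)$ is $-c_l(y-x)$. So (F2) gives (B). This operation turns $(y-x)^j/j!$ into $(y-x)^{j+1}/(j+1)!$.

If $\gamma$ is rigid, then $q(\gamma)\le q(\gamma-1)$, and $p_\gamma>0$ implies $p_{\gamma-1}>0$. We integrate the designated monomial of exponent $\gamma-1$ if $p_\gamma>0$, and we integrate $q(\gamma)$ of the $q(\gamma-1)$ other elements of that exponent.

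*Oscillation.* Suppose $\gamma$ is not rigid. The largest exponent $\beta$ so far satisfies $\eta:=\gamma-\beta\in(0,1)$. Fix an index $b$ of exponent $\beta$. Let $s=q(\gamma)$, and assume first that $s\ge1$. Put $N=\dim V+1$, and let $\lambda$ be an integer multiple of $sN$ with $\lambda^{1-\eta}\ge3$.

For each $n\ge0$, partition $[0,1]$ into *cells* of length $\lambda^{-n}$. Divide each cell $J$ into $sN$ equal *pieces*, and assign $N$ of them to each $l\le s$. Choose $u_{n,l}$ on $J$ to be constant on pieces, zero on those not assigned to $l$, and such that
$$\sup_J|u_{n,l}|=1,\qquad\int_Ju_{n,l}(t)\,e_b^t\,dt=0.\tag{11}$$
This is possible because the second condition consists of $N-1$ homogeneous equations in $N$ unknowns. Define
$$F_l^x=\sum_{n\ge0}\lambda^{n(1-\eta)}\int_0^xu_{n,l}(t)\,e_b^t\,dt.$$
By (11), the $n$-th term is uniformly $O(\lambda^{-n\eta})$, so the series converges.

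Let $\delta=y-x>0$. Cells contained in $[x,y]$ contribute nothing to $F_l^y-F_l^x$. Hence
$$\|F_l^y-F_l^x\|_{[x,y]}\lesssim\delta^\beta\sum_n\lambda^{n(1-\eta)}\min\{\delta,2\lambda^{-n}\}\lesssim\delta^{\beta+\eta},$$
which is (A).

For (B), assume $\max_l|c_l|=1$ and put $u_n=\sum_lc_lu_{n,l}$, so that $|u_n|\le1$. By (F1), the coefficient of $e_b^x$ in $e_b^t$ is 1. It follows that $u_n$ has mean zero on each cell of generation $n$. It also follows that the coefficient of $e_b^x$ in $\sum c_l(F_l^y-F_l^x)$ is
$$\omega=\sum_n\lambda^{n(1-\eta)}\int_x^yu_n.$$

Given $I$, take the least $n$ with $2\lambda^{-n}\le|I|$. Then $I$ contains a cell of generation $n$, and hence a piece $[x,y]$ on which $|u_n|=1$. The $n$-th term of $\omega$ has modulus $\lambda^{-n\eta}/(sN)$. Later terms vanish, since $[x,y]$ is a union of cells of every later generation. Earlier terms total at most $(\lambda^{1-\eta}-1)^{-1}\le\frac12$ times this modulus. So $|\omega|\gtrsim|I|^\eta$, and (F2) gives (B).

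If $p_\gamma>0$, we also include the map $F_0$ obtained by integrating the monomial of exponent $\gamma-1$. When $s=0$ it is the only map needed. Otherwise we must check (B) for a combined coefficient vector $(c_0,c)$. Since $\beta>\gamma-1$, the increments of $F_0$ have no $e_b^x$ component. So the supremum in (B) is still $\gtrsim|c||I|^\gamma$. Subtracting the terms with $l\ge1$, which are $\lesssim|c||I|^\gamma$, and using (B) for $F_0$ alone shows that it is also $\gtrsim|c_0||I|^\gamma$. □

*Proof of Theorem 3.2.* (i) At almost every $x$ the map $\varphi$ is differentiable, and its differential is injective because $\varphi$ is bi-Lipschitz. At such a point $s_k(x,r)\gtrsim r$ for small $r$, so $\alpha_1=\dots=\alpha_k=1$. Now apply Propositions 3.4 and 3.5.

(ii) Let $V$ be the space from Proposition 3.7. On $V$, the supremum and the root mean square over an interval $I$ are comparable. Indeed, if $|f|$ attains its maximum over $I$ at $x$, then expanding at $x$ and using (F2) gives $|f(y)-f(x)|\lesssim\|f\|_I|y-x|/|I|$. So $|f|\ge\frac12\|f\|_I$ on a fixed fraction of $I$.

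Let $\mathcal B$ be the set of monomials that Theorem 3.1 associates with $(p_j)$. It contains $y_1^j$ exactly when $p_j>0$. Let $\mathcal B'$ consist of the members of $\mathcal B$ that are not powers of $y_1$. Regard $V$ as a space of functions of $y_1$, and put $W=V+\operatorname{span}\mathcal B'$, so that $\dim W\le m+1$.

The space $W$ contains $\operatorname{span}\mathcal B$, which is translation invariant. So for each $x\in Q$ it contains the functions
$$e_i^{x_1}(y_1)\qquad\text{and}\qquad(y-x)^\nu,\quad y^\nu\in\mathcal B'.$$
Give $(y-x)^\nu$ its degree as exponent. The multiplicities then add up to $h$, so we may label these functions $g_0^x=1,g_1^x,\dots,g_m^x$, with exponents $\alpha_0,\dots,\alpha_m$. We claim that
$$\Big\|\sum_ic_ig_i^x\Big\|_{x,r}\asymp\sum_i|c_i|r^{\alpha_i}\qquad(x\in Q,\ 0<r\le1).\tag{12}$$

The upper bound is clear. For the lower bound, note that $Q_x(r)$ contains a cube of side $r/2$ with a corner at $x$. On the unit cube, the $L^2$ distance to the functions of $y_1$ alone is a norm on $\operatorname{span}\mathcal B'$. After scaling and reflecting, this bounds the terms of (12) that come from $\mathcal B'$. Subtracting them and using (F2) bounds the rest. In particular, the $g_i^x$ form a basis of $W$.

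Choose a basis $1,\varphi_1,\dots,\varphi_m$ of $W$ with $\varphi_l=y_l$ for $l\le k$. Then $\varphi=(\varphi_1,\dots,\varphi_m)$ parametrizes a graph. For $v\in\mathbb R^m$ write $\langle v,\varphi\rangle=\sum c_ig_i^x$. Minimizing (12) over $c_0$ gives
$$v^TC(x,r)v\asymp\sum_{i\ge1}c_i^2r^{2\alpha_i}.$$
Since $Q_x(1)=Q$, the case $r=1$ shows that $|v|\asymp|(c_1,\dots,c_m)|$ uniformly in $x$. The min-max principle now gives $s_i(x,r)\asymp r^{\alpha_i}$.

Finally, the basis elements of exponent 1 are the functions $y_l-x_l$. If $m>k$, then at every $x$ the map $\varphi$ agrees with an affine map up to an error $O(|y-x|^{\alpha_{k+1}})$, uniformly in $x$. Since $\alpha_{k+1}>1$, the map $\varphi$ is $C^1$. If $m=k$, it is the identity. In both cases it is bi-Lipschitz. □

*Proof of Corollary 4.1.* Passing between $\sigma_i$ and $s_i$ changes $K$ and $\delta$ only by constant factors.

Let $\alpha$ be persistent, with maps $\varphi_n$ for $\delta_n\to0$ and parameter sets $E_n\subset Q$ of measure bounded below. After translating and passing to a subsequence, $\varphi_n$ converges uniformly to a bi-Lipschitz map $\varphi$. Each $s_i(x,r)$ is 1-Lipschitz as a function of $\varphi$ in the uniform norm. So for the limit map, every point of $\limsup E_n$ has exponents $\alpha$. This set has positive measure, and Theorem 3.2(i) shows that $\alpha$ is admissible.

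Conversely, let $\alpha$ be admissible, and take the graph from Theorem 3.2(ii). Approximate its last $m-k$ coordinates in $C^1$ by smooth functions, to within a small multiple of $\delta^{\alpha_m}$. The resulting smooth graph has bi-Lipschitz constant independent of $\delta$, and it satisfies (1) at every point for $\delta\le r\le1$, with $K$ independent of $\delta$. □
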